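\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Essential Convergence Rates:\\ The Fastest Continuous-Time Models for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
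\maketitle

\begin{abstract}
The essential convergence rate of Ushiyama, Sato, and Matsuo measures an optimization ODE on the time scale in which its Jacobian has spectral radius one. We determine the best such rate among stable models with slowly varying coefficients and any number of auxiliary variables. It is $\frac{8}{27}L\norm{x_0-x^\star}^2/t^2$ for $L$-smooth convex functions. For $\mu$-strongly convex functions, the best exponent is asymptotic to $\sqrt{27\mu/(2L)}$ as $L/\mu\to\infty$. Nesterov's ODE is optimal among models of order two, but not among those of order three. Without slow variation, every rate is essential for some model. When the norm of the Jacobian replaces its spectral radius, we prove lower bounds of the accelerated order for arbitrary nonlinear models.
\end{abstract}

\section{Introduction}
Ordinary differential equations (ODEs) have been a standard tool for studying acceleration since Su et al.~\cite{SBC16} derived the limit of Nesterov's accelerated gradient method (AGM). Unlike algorithms, ODEs do not come with a unit of cost, because a change of the time variable turns any rate into any other~\cite{WWJ16}.

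Ushiyama, Sato, and Matsuo~\cite{USM25} supplied a unit. Guided by the linear stability of explicit integrators, they scale time so that the asymptotic spectral radius of the Jacobian is one, and call the resulting rate \emph{essential}. For an $L$-smooth convex function $f$, the AGM ODE then takes the form
\begin{equation}\label{agm}
\ddot x+\frac3t\dot x+\frac1L\nabla f(x)=0,
\end{equation}
with essential rate $2LR^2/t^2$, where $R=\norm{x_0-x^\star}$. For $\mu$-strongly convex functions, their fastest example is the ODE of the triple momentum method (TMM), with essential rate $\mathrm{O}(\e^{-\sqrt{2\mu/L}\,t})$.

Their purpose was to make it meaningful to ask which ODE is the fastest. The question itself remained open, and they note that no lower bounds were available to tell whether an essential rate is tight. Discrete lower bounds do not settle it, since an ODE consults the gradient infinitely often in every time interval.

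We answer the question for the models that are linear in the state and in one gradient value, and whose coefficients vary slowly. This class contains the five ODEs compared in~\cite{USM25} and allows any number of auxiliary variables. Theorem~\ref{thm:main} and Proposition~\ref{prop:two} give the following optimal rates for stable models, with $\mathrm{o}(1)$ referring to $L/\mu\to\infty$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|c|c}
 & \mu=0 & \mu>0\\ \hline
\text{order two} & 2LR^2/t^2 & \exp\bigl(-(\sqrt2+\mathrm{o}(1))\sqrt{\mu/L}\,t\bigr)\\
\text{any order} & \frac{8}{27}LR^2/t^2 & \exp\bigl(-(\sqrt{27/2}+\mathrm{o}(1))\sqrt{\mu/L}\,t\bigr)
\end{array}
\]
The second row is approached by a new family of ODEs, in which the gradient is evaluated at a point shifted by a filtered history of gradients. Both the filter and the lower bound come from the conformal map of the exterior of a half-disc.

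We also examine what happens outside this class. If the coefficients may vary quickly, the spectral radius imposes no limit on the rate. A bound on the \emph{norm} of the Jacobian does: no ODE with such a bound, linear or not, beats the accelerated orders (Theorem~\ref{thm:nonlinear}).

\paragraph{Comparison with earlier work}
The closest lower bound is due to Muehlebach and Jordan~\cite[Proposition~3.2]{MJ20}. For autonomous models of a fixed order with bounded characteristic roots, they show by linearization that the exponent is $\mathrm{O}(\sqrt{\mu/L})$. They do not determine the constant or treat $\mu=0$. Sharp results are known for particular equations. The constant $2$ is tight for the AGM ODE~\cite{SBC16}, and the exponents of Aujol et al.~\cite{ADR22} for the heavy-ball ODE are exact over the union of all smoothness classes~\cite{PT26}.

Several of our tools are borrowed. The hard functions adapt the zero-chains of Drori and Taylor~\cite{D17,DT22}; our recurrence~\eqref{rec} has the form of the condition in~\cite[Theorem~4]{DT22}. Smoothed maxima of affine functions appear in~\cite{GN15}, and functions that delay each coordinate for a block of steps appear in~\cite{MC26,LY26}. The reduction of a spectral constraint to a mapping problem is Tannenbaum's gain-margin method~\cite{T80}, applied to discrete algorithms in~\cite{WCJG24}. Our upper bounds combine the Lyapunov functions of~\cite{SBC16,ADR22} with a passivity argument of Popov type (cf.~\cite{LP08}).

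\paragraph{Organization}
Section~\ref{sec:pre} fixes the class of models. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:ex} treats orders two and three. Section~\ref{sec:disc} discusses the assumptions and nonlinear models, and Section~\ref{sec:conc} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Problem setting and notations}
Let $0\le\mu<L$ and $\gamma=1/(L-\mu)$. We write $\mathcal S_{\mu,L}$ for the $\mu$-strongly convex, $L$-smooth functions on $\RR^d$ that have a minimizer $x^\star$, with $d$ arbitrary, and put $f^\star=f(x^\star)$. The spectral radius is denoted by $\rho$.

A \emph{linear model of order $n$} is a system
\begin{equation}\label{model}
\dot y=A(t)y+b(t)\nabla f(x),\qquad x=c(t)y,\qquad y(0)=\iota x_0,
\end{equation}
for $y\in(\RR^d)^n$, together with an output $\hat x=\hat c(t)y$. The matrices $A\in\RR^{n\times n}$, $b,\iota\in\RR^{n\times1}$, and $c,\hat c\in\RR^{1\times n}$ act on the $n$ blocks of $y$ and are continuous on $[0,\infty)$. They may depend on $\mu$ and $L$, but not on $d$ or $f$. The \emph{worst-case rate} is
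\[
W(t)=\sup\frac{f(\hat x(t))-f^\star}{L\norm{x_0-x^\star}^2},
\]
where the supremum is over $d$, $f\in\mathcal S_{\mu,L}$, and $x_0\ne x^\star$. Thus rates are uniform in the dimension and the objective, as are those of the five ODEs in~\cite{USM25}.

Put $J_\lambda(t)=A(t)+\lambda b(t)c(t)$. Wherever $\nabla^2f(x)$ exists, the eigenvalues of the Jacobian of~\eqref{model} are those of $J_\lambda(t)$, with $\lambda$ running over the eigenvalues of $\nabla^2 f(x)$. Following~\cite{USM25}, a model is \emph{$\rho_0$-essential} if $\rho_0>0$ is the supremum, over all trajectories, of the upper limit of the spectral radius of the Jacobian, and if the supremum over trajectories along which the limit exists is the same. An \emph{essential convergence rate} is then an upper bound for $LR^2W(t/\rho_0)$. After a linear change of time, it suffices to compare $1$-essential models.

\begin{definition}[Admissible model]\label{def:adm}
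A linear model is \emph{admissible} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{a1} Each $X\in\{A,b,c\}$ is bounded and varies slowly: $\sup_{0\le\tau\le1}\norm{X(t+\tau)-X(t)}\to0$ as $t\to\infty$.
\item\label{a2} For every $\lambda\in[\mu,L]$, the accumulation points of the eigenvalues of $J_\lambda(t)$ as $t\to\infty$ have modulus at most $1$.
\item\label{a3} These accumulation points have nonpositive real parts.
\end{enumerate}
\end{definition}

Every $1$-essential model satisfies~\ref{a2}, as one sees from $f=\frac\lambda2\norm{x}^2$. Condition~\ref{a3} is linear stability of the ODE itself. Condition~\ref{a1} is the usual setting in which frozen eigenvalues describe a time-dependent system, and Section~\ref{sec:fast} shows that it cannot be dropped.

If $A,b,c$ converge and $\rho_0=\max_{\lambda\in[\mu,L]}\rho(J_\lambda(\infty))>0$, then the model is $\rho_0$-essential. Indeed, $\rho(J_\lambda(t))$ converges uniformly in $\lambda$, and a quadratic function attains the maximum.

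Finally, let $x_0=0$ and $u=\nabla f(x)-\mu x$. If $U(t,\tau)$ is the transition matrix of $J_\mu$, variation of constants gives
\begin{equation}\label{kernel}
x(t)=-\gamma\int_0^tk(t,\tau)u(\tau)\dd\tau,\qquad k(t,\tau)=-(L-\mu)\,c(t)U(t,\tau)b(\tau).
\end{equation}

\begin{remark}\label{rem:sing}
On an initial time interval, our lower bounds use only the coordinatewise structure of the model and the boundedness of $k$. They therefore also cover the singular coefficient $3/t$ in~\eqref{agm}, with or without a shifted gradient. In the variables $(x,\dot x)$, the momentum ODEs of~\cite[Section~4]{USM25} have convergent coefficients.
\end{remark}

\subsection{A conformal map}
Conditions~\ref{a2} and~\ref{a3} confine the limiting eigenvalues to the half-disc
\[
D=\{s\in\CC:\abs s\le1,\ \Re s\le0\}.
\]
Let $\Omega=(\CC\cup\{\infty\})\setminus D$. The map $s\mapsto(1+\ii s)/(1-\ii s)$ sends $\Omega$ onto the sector $0<\arg<3\pi/2$. Hence $\theta(s)=\frac1{2\ii}\log\frac{1+\ii s}{1-\ii s}$ maps $\Omega$ onto the strip $0<\Re\theta<3\pi/4$, with $\theta(\infty)=\pi/2$. For $\Re s>0$ it is the principal branch of $\arctan s$. It follows that
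\begin{equation}\label{Pstar}
P_*(s)=\sqrt3\cot\bigl(\tfrac23\theta(s)\bigr)
\end{equation}
maps $\Omega$ conformally onto the right half-plane, with $P_*(\infty)=1$ and $P_*(\bar s)=\overline{P_*(s)}$. Values on the imaginary axis are always taken from the right. For $\sigma>0$ we have $\theta(\ii\tanh\sigma)=\ii\sigma$ and $\theta(\ii\coth\sigma)=\pi/2+\ii\sigma$, so
\begin{equation}\label{bv}
P_*(\ii\tanh\sigma)=-\ii\sqrt3\coth\frac{2\sigma}3,\qquad
P_*(\ii\coth\sigma)=\frac{\frac32-\ii\sqrt3\sinh\frac{4\sigma}3}{\cosh\frac{4\sigma}3+\frac12}.
\end{equation}
As $s\to0$, $P_*(s)^2=27/(4s^2)+\mathrm{O}(1)$. This is the origin of our constants.

\section{Optimal essential convergence rate}\label{sec:main}
An informal look at~\eqref{agm} shows the mechanism. Suppose that a coordinate is at rest and a gradient of size $a$ begins to act on it. In time $h$ it moves by at most $\eta a$, where $\eta=h^2/(2L)$. Suppose also that the objective reveals the next coordinate only after this distance has been covered. A time interval of length $h$ is then worth one discrete step of size $\eta$. After $N=t/h$ steps, the discrete bound $R^2/(\eta N^2)$ equals $2LR^2/t^2$.

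Since $h$ can be large, the rate depends on the response of the model at low frequencies. The spectral radius constrains the response at frequencies near one. For order two, a single coefficient governs both. Auxiliary variables separate them, and the following theorem says by how much.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\mu=0$. Every admissible model satisfies
\[
\liminf_{t\to\infty}t^2W(t)\ge\frac8{27}.
\]
Some $1$-essential admissible model satisfies $W(t)\le(\frac8{27}+\varepsilon)/t^2$ for all $t>0$.
\item There is $\kappa_0$, depending only on $\varepsilon$, such that the following holds whenever $\mu>0$ and $L/\mu\ge\kappa_0$. Every admissible model satisfies
\[
W(t)\ge\exp\Bigl(-\bigl(\sqrt{27/2}+\varepsilon\bigr)\sqrt{\mu/L}\;t\Bigr)\quad\text{for all large }t.
\]
Some $1$-essential admissible model with constant coefficients satisfies
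\[
W(t)\le3\exp\Bigl(-\bigl(\sqrt{27/2}-\varepsilon\bigr)\sqrt{\mu/L}\;t\Bigr)\quad\text{for all }t\ge0.
\]
\end{enumerate}
The orders of the models in the upper bounds depend only on $\varepsilon$.
\end{theorem}

The lower bound in~(b) is uniform over models, so letting the order grow with $L/\mu$ does not help.

\subsection{Lower bounds}
The first lemma constructs the objective described above. For $u\in\RR^d$, we write $u_{\ge i}=(u_i,\dots,u_d)$.

\begin{lemma}\label{lem:chain}
Let $K\ge0$, $\Gamma>K+1$, and $\Gamma\mu<L$. For $N\ge1$, put $d=N+1$. There are $\delta_0>0$ and $f\in\mathcal S_{\mu,L}$ on $\RR^d$, with $0<\norm{x^\star}\le1$ and with $\nabla f(x)-\mu x$ bounded, such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f(x)-f^\star\ge L(\Delta_N-\abs{x_d})$ for all $x$. Here $\Delta_N=(1+\mathrm{o}(1))/(\Gamma N^2)$ as $N\to\infty$ if $\mu=0$. If $\mu>0$, then $\Delta_N=C(1-\sqrt{\Gamma\mu/L})^{2N}$ with $C>0$ independent of $N$.
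\item Let $0=t_0<\dots<t_N$, and let $k$ be a bounded kernel with $\int_{t_{j-1}}^t\abs{k(t,\tau)}\dd\tau\le K$ whenever $t_{j-1}\le t\le t_j$. Let $x\colon[0,t_N]\to\RR^d$ be continuous, and put $u=\nabla f(x)-\mu x$. Suppose that, for some $0\le\delta<\delta_0$,
\begin{equation}\label{dom}
\abs{x_i(t)}\le\delta+\gamma\int_0^t\abs{k(t,\tau)}\,\norm{u_{\ge i}(\tau)}\dd\tau\qquad(1\le i\le d,\ 0\le t\le t_N).
\end{equation}
Then $u_d=0$ on $[0,t_N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\gamma\Gamma$ and $m=\mu/(1+\gamma\mu)$, so that $m\eta=\Gamma\mu/L<1$. We choose positive numbers $p_j^\star,a_j$ $(1\le j\le d)$ with $\norm{p^\star}\le1$, $mp_j^\star<a_j<p_j^\star/\eta$, and
\begin{equation}\label{rec}
a_{j+1}p^\star_{j+1}=(a_j-mp^\star_j)(p^\star_j-\eta a_j)\qquad(1\le j\le N).
\end{equation}
For $\mu=0$, take $p^\star_j=d^{-1/2}$ and $a_j=\alpha_jp_j^\star/\eta$, where $\alpha_1=1/2$ and $\alpha_{j+1}=\alpha_j(1-\alpha_j)$. Since $1/\alpha_{j+1}-1/\alpha_j=1/(1-\alpha_j)\to1$, we have $j\alpha_j\to1$. For $\mu>0$, take $q=1-\sqrt{m\eta}$, $p_j^\star=\sqrt{1-q^2}\,q^{j-1}$, and $a_j=\sqrt{m/\eta}\,p_j^\star$.

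Define the affine functions
\[
\ell_j(p)=\sum_{i<j}mp_i^\star(p_i^\star-p_i)+a_j(p_j^\star-p_j)\quad(j\le d),\qquad
\ell_{d+1}(p)=\sum_{i\le d}mp_i^\star(p_i^\star-p_i),
\]
let $\psi=\max_j\ell_j$, and put
\[
f(x)=\frac\mu2\norm x^2+\min_p\Bigl\{\psi(p)+\frac1{2\gamma}\norm{x-p}^2\Bigr\}.
\]
The second term is a Moreau envelope, so it is convex and $(L-\mu)$-smooth. Its gradient $u=\nabla f(x)-\mu x$ is the unique vector with $u\in\partial\psi(p)$ for $p=x-\gamma u$. Thus $u$ is a convex combination of the gradients of those $\ell_j$ that are maximal at $p$. In particular $-a_i\le u_i\le0$, and $u_i=0$ unless some $\ell_j$ with $j\ge i$ is maximal.

All $\ell_j$ vanish at $p^\star$, so $-mp^\star=\nabla\ell_{d+1}\in\partial\psi(p^\star)$. At $x^\star=p^\star/(1+\gamma\mu)$ we therefore have $u=-mp^\star=-\mu x^\star$, and $x^\star$ is a minimizer.

(a) If $\mu>0$, then $f(x)-f^\star\ge\frac\mu2(x_d-x_d^\star)^2\ge\frac\mu2(x_d^\star)^2-\mu\abs{x_d}$, which is the claim. If $\mu=0$, then $f^\star=0$, and $\psi\ge\ell_d$ gives
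\[
f(x)\ge\ell_d(x)-\frac\gamma2a_d^2\ge\frac{L\alpha_d}{\Gamma d}\Bigl(1-\frac{\alpha_d}{2\Gamma}\Bigr)-L\abs{x_d}.
\]

(b) We first show that, for small $\delta_0>0$ and every $1\le j\le N$,
\begin{equation}\label{threshold}
\abs{x_j}\le\delta_0+\gamma Ka_j\ \text{ and }\ \max_{i>j}\abs{x_i}\le\delta_0
\quad\Longrightarrow\quad u_{\ge j+1}=0 .
\end{equation}
By~\eqref{rec},
\begin{align*}
\ell_l(p)-\ell_{l+1}(p)&=(a_l-mp_l^\star)(\eta a_l-p_l)+a_{l+1}p_{l+1}\qquad(l\le N),\\
\ell_d(p)-\ell_{d+1}(p)&=(a_d-mp_d^\star)(p_d^\star-p_d).
\end{align*}
Under the hypothesis of~\eqref{threshold}, $p=x-\gamma u$ satisfies $p_l\le\delta_0+\gamma(K+1)a_l$ for $l\ge j$, and $p_l\ge-\delta_0$ for $l>j$. Recall that $\gamma(K+1)<\eta$ and $\eta a_d<p_d^\star$. For small $\delta_0$ we get $\ell_j(p)>\ell_{j+1}(p)>\dots>\ell_{d+1}(p)$, which proves~\eqref{threshold}.

Now assume that $u_{\ge j}=0$ on $[0,t_{j-1})$, which is vacuous for $j=1$. By~\eqref{dom}, both inequalities in~\eqref{threshold} are strict at $t=0$. Suppose that one of them first becomes an equality at a time $t'\le t_j$. Then $u_{\ge j+1}=0$ on $[0,t']$, and so $\norm{u_{\ge j}}\le a_j$ there. Hence~\eqref{dom} gives $\abs{x_i(t')}\le\delta$ for $i>j$ and $\abs{x_j(t')}\le\delta+\gamma Ka_j$. This contradicts $\delta<\delta_0$. Therefore $u_{\ge j+1}=0$ on $[0,t_j]$, and induction on $j$ completes the proof.
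\end{proof}

\begin{proposition}\label{prop:window}
Suppose that the kernel~\eqref{kernel} of a linear model satisfies
\begin{equation}\label{window}
\limsup_{T\to\infty}\ \sup_{T\le t\le T+h}\int_T^t\abs{k(t,\tau)}\dd\tau<\Gamma-1
\end{equation}
for some $h>0$ and some $\Gamma$ with $\Gamma\mu<L$. If $\mu=0$, then $\liminf_{t\to\infty}t^2W(t)\ge h^2/\Gamma$. If $\mu>0$, then $W(t)\ge C(1-\sqrt{\Gamma\mu/L})^{2t/h}$ for some $C>0$.
\end{proposition}

\begin{proof}
Choose $K<\Gamma-1$ and $T_0$ such that the supremum in~\eqref{window} is at most $K$ for $T\ge T_0$. Since $k$ is bounded on bounded sets, we can cut $[0,T_0]$ into finitely many intervals that meet the requirement of Lemma~\ref{lem:chain}(b). Continuing with intervals of length $h$, we cover $[0,t]$ by $N=t/h+\mathrm{O}(1)$ intervals.

Run the model from $x_0=0$ on the function of Lemma~\ref{lem:chain}. By~\eqref{kernel}, condition~\eqref{dom} holds with $\delta=0$, so $u_d=0$ on $[0,t]$. Then the $d$th coordinate of every block of $y$ vanishes. Thus $\hat x_d(t)=0$ and $W(t)\ge\Delta_N$.
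\end{proof}

It remains to bound the kernel using only the location of the eigenvalues. Let $\mathcal A$ be the set of holomorphic maps $G\colon\Omega\to\CC\setminus(-\infty,-1]$ with $G(\infty)=0$ and $G(\bar s)=\overline{G(s)}$. For a holomorphic function $G$ on $\Omega$ that vanishes at $\infty$, its inverse Laplace transform is
\[
\check G(t)=\frac1{2\pi\ii}\oint_{\abs s=2}\e^{st}G(s)\dd s\qquad(t\ge0).
\]

\begin{lemma}\label{lem:impulse}
As $h\to\infty$, $\displaystyle\sup_{G\in\mathcal A}\int_0^h\abs{\check G(t)}\dd t\le\Bigl(\frac{27}8+\mathrm{o}(1)\Bigr)h^2$.
\end{lemma}

\begin{proof}
Let $P=\sqrt{1+G}$ be the principal root and $Q=P-1$. Then $\Re P>0$, $P(\infty)=1$, and $\check G=2\check Q+\check Q*\check Q$, where $*$ is convolution on $[0,\infty)$. It suffices to prove
\begin{equation}\label{Qbound}
\abs{\check Q(t)}\le\frac{3\sqrt3}2+e(t)
\end{equation}
with a bounded function $e$ that tends to $0$ and does not depend on $G$. Indeed, $\check G$ is then uniformly bounded on bounded intervals, and $\abs{\check G(t)}\le(\frac{27}4+\mathrm{o}(1))t$ uniformly in $G$.

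The function $\varphi=(P_*-1)/(P_*+1)$ maps $\Omega$ conformally onto the unit disc, with $\varphi(\infty)=0$. Write $P=\tilde P\circ\varphi$. Replacing $P$ by $\tilde P(\varrho\varphi)$ with $\varrho<1$ preserves our hypotheses, and the value $\check Q(t)$ is recovered as $\varrho\to1$. So we may assume that $\tilde P$ is holomorphic on the closed disc.

Then $Q$ is bounded and continuous on $\Re s\ge0$ and is $\mathrm{O}(1/s)$ at infinity. By the Paley--Wiener theorem, and because $\check Q$ is real, $2\Re Q(\ii\omega)$ is the Fourier transform of $\check Q(\abs t)$. The Laurent coefficients of $Q$ at $\infty$ are real, so $\Re Q(\ii\omega)=\mathrm{O}(\omega^{-2})$. Fourier inversion gives
\begin{equation}\label{fourier}
\check Q(t)=\frac1\pi\int_{\RR}\Re Q(\ii\omega)\,\e^{\ii\omega t}\dd\omega .
\end{equation}

Consider first $\abs\omega<1$. The map $1/P_*$ sends $\Omega$ onto the right half-plane and $\infty$ to $1$. By~\eqref{bv}, it sends $\ii\omega=\ii\tanh\sigma$ to $\ii\chi$, where $\chi=\tanh(2\sigma/3)/\sqrt3$. Since $\abs{\sinh(2\sigma/3)}\le\frac23\abs{\sinh\sigma}$,
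\[
\frac{\chi'(\omega)}{1+\chi^2}=\frac2{3\sqrt3}\cdot\frac{1+\sinh^2\sigma}{1+\frac43\sinh^2(2\sigma/3)}\ge\frac2{3\sqrt3}.
\]
Poisson's formula for the positive harmonic function $\Re P$ now yields
\[
1=\Re P(\infty)\ge\frac1\pi\int_{-1}^1\Re P(\ii\omega)\frac{\chi'(\omega)}{1+\chi^2}\dd\omega
\ge\frac2{3\sqrt3}\cdot\frac1\pi\int_{-1}^1\Re P(\ii\omega)\dd\omega .
\]
Hence the interval $[-1,1]$ contributes at most $\frac{3\sqrt3}2+\frac{2\abs{\sin t}}{\pi t}$ in modulus to~\eqref{fourier}.

For $\abs\omega>1$, we use Schwarz's lemma:
\[
\abs Q\le\frac{2\abs\varphi}{1-\abs\varphi}\le\frac4{1-\abs\varphi^2}=\frac{\abs{P_*+1}^2}{\Re P_*}\quad\text{on }\Omega .
\]
So the functions $Q$ are locally uniformly bounded on $\Omega$. Cauchy's estimates at $\infty$ give $\abs{\Re Q(\ii\omega)}\le C\omega^{-2}$ for $\abs\omega\ge3$, with an absolute constant $C$. For $\omega=\coth\sigma>1$, formula~\eqref{bv} gives $\abs{P_*}\le\sqrt3$ and $\Re P_*\ge\e^{-4\sigma/3}$, and therefore
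\[
\abs{Q(\pm\ii\omega)}\le8\Bigl(\frac{\omega+1}{\omega-1}\Bigr)^{2/3}.
\]
Thus the functions $\Re Q(\ii\omega)$ have a common integrable majorant on $\{\abs\omega>1\}$. By Montel's theorem and dominated convergence, they form a relatively compact subset of $L^1(\{\abs\omega>1\})$. The Riemann--Lebesgue lemma holds uniformly on such a set. So this part of~\eqref{fourier} is bounded and tends to $0$, uniformly in $G$, which proves~\eqref{Qbound}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix $h>0$ and an admissible model. By~\ref{a1}, every sequence tending to infinity has a subsequence $T_l$ along which $(A,b,c)(T_l+\cdot)$ converges uniformly on $[0,h]$ to a constant $(\bar A,\bar b,\bar c)$. By~\ref{a2} and~\ref{a3}, the eigenvalues of $\bar J_\lambda=\bar A+\lambda\bar b\bar c$ lie in $D$ for all $\lambda\in[\mu,L]$. Put
\[
G(s)=-(L-\mu)\,\bar c(sI-\bar J_\mu)^{-1}\bar b .
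\]
This function is holomorphic on $\Omega$, and
\begin{equation}\label{det}
\det(sI-\bar J_\lambda)=\det(sI-\bar J_\mu)\Bigl(1+\frac{\lambda-\mu}{L-\mu}G(s)\Bigr).
\end{equation}
The left side has no zero in $\Omega$, so $G$ omits $(-\infty,-1]$ and $G\in\mathcal A$. Moreover, $k(T_l+t,T_l+\tau)\to\check G(t-\tau)$ uniformly for $0\le\tau\le t\le h$. Hence~\eqref{window} holds with
\[
\Gamma=2+\sup_{G\in\mathcal A}\int_0^h\abs{\check G(t)}\dd t\le\Bigl(\frac{27}8+\mathrm{o}(1)\Bigr)h^2,
\]
a number that depends only on $h$.

For $\mu=0$, apply Proposition~\ref{prop:window} and let $h\to\infty$. For $\mu>0$, fix $h$ with $2\sqrt\Gamma/h<\sqrt{27/2}+\varepsilon/2$. The exponent in Proposition~\ref{prop:window} is $-\frac2h\log(1-\sqrt{\Gamma\mu/L})$. It is smaller than $(\sqrt{27/2}+\varepsilon)\sqrt{\mu/L}$ once $L/\mu$ exceeds a threshold depending only on $\varepsilon$.
\end{proof}

\subsection{Upper bounds}
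In this subsection we replace $f$ by $f/L$ and assume $L=1$.

\begin{definition}[Passive filter]
Let $H(s)=c_0(sI-A_0)^{-1}b_0$ be a scalar function with real $A_0,b_0,c_0$, where all eigenvalues of $A_0$ have negative real parts. We call $H$ a \emph{passive filter} if, for some $\epsilon>0$ and all $\omega\in\RR$,
\begin{equation}\label{passive}
\Re H(\ii\omega)\ge\frac\epsilon{1+\omega^2},\qquad
-\omega\Im H(\ii\omega)\ge\frac{\epsilon\,\omega^2}{1+\omega^2}.
\end{equation}
\end{definition}

Given a passive filter, a gain $\beta>0$, and a damping $r(t)>0$, consider the model
\begin{equation}\label{new}
\left\{\begin{aligned}
\ddot\xi&=-3r\dot\xi-\beta\nabla f(x),\\
\dot z&=(A_0-rI)z+b_0\nabla f(x),
\end{aligned}\right.
\qquad \hat x=x=\xi-c_0z,
\end{equation}
with state $y=(\xi,\dot\xi,z)$ and $y(0)=(x_0,0,0)$. We show that the filter costs asymptotically nothing in the rate, and then choose it to reduce the spectral radius.

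\begin{lemma}\label{lem:passive}
For every passive filter there is $M>0$ with the following property. If $g\colon[0,T]\to\RR^d$ is continuous, $\dot z=A_0z+b_0g$, $z(0)=0$, and $w=c_0z$, then
\[
\int_0^T\inpr gw\dd t\ge\frac1M\int_0^T\norm w^2\dd t,\qquad
\int_0^T\inpr g{\dot w}\dd t\ge\frac1M\norm{w(T)}^2 .
\]
\end{lemma}

\begin{proof}
Extend $g$ by zero and solve for $z$ on $[0,\infty)$. Since $(1+\omega^2)\abs{H(\ii\omega)}^2$ is bounded, \eqref{passive} gives $\Re H\ge\abs H^2/M_1$ and $\Re(\ii\omega H)\ge\abs{\omega H}^2/M_1$ on the imaginary axis, for some $M_1$. By Plancherel's theorem, the two left sides are at least $\norm w^2_{L^2(0,\infty)}/M_1$ and $\norm{\dot w}^2_{L^2(0,\infty)}/M_1$.

Each coordinate of $w(T+\cdot)$ lies in the finite-dimensional space of functions $t\mapsto c_0\e^{tA_0}z'$. These functions tend to zero, so the $L^2$ norm of the derivative is a norm on that space. Hence $\norm{w(T)}^2\le C\norm{\dot w}^2_{L^2(T,\infty)}$, with $C$ depending only on the filter.
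\end{proof}

\begin{proposition}\label{prop:rate}
The model~\eqref{new} has the following rates.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu=0$ and $r=1/(t+\tau_0)$ with $\tau_0>0$, then $W(t)\le(2/\beta+\tau_0^2/2)/t^2$.
\item If $\mu>0$ and $r=\sqrt{\beta m/2}$ with $m=\mu/(1+M\mu)$, then $W(t)\le3\e^{-2rt}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The model commutes with translations, so let $x^\star=0$, $f^\star=0$, and $R=\norm{x_0}$. Write $g=\nabla f(x)$, $w=c_0z$, and $v=\xi+\dot\xi/(2r)$. Let $\nu=t+\tau_0$ in case~(a) and $\nu=\e^{rt}$ in case~(b). Since $\dot\nu=r\nu$, we have $(\nu z)^{\cdot}=A_0(\nu z)+b_0(\nu g)$. So Lemma~\ref{lem:passive} applies to $\tilde g=\nu g$ and $\tilde w=\nu w$.

(a) Here $\dot v=-\frac{\beta\nu}2g$. For $E=\nu^2f(x)+\frac2\beta\norm v^2$, convexity gives
\[
\dot E=2\nu\bigl(f(x)-\inpr gx\bigr)-2\nu\inpr gw-\nu^2\inpr g{\dot w}
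\le-\inpr{\tilde g}{\dot{\tilde w}}-\frac1\nu\inpr{\tilde g}{\tilde w}.
\]
The function $S(t)=\int_0^t\inpr{\tilde g}{\tilde w}$ is nonnegative, so $\int_0^t\dot S/\nu=S(t)/\nu(t)+\int_0^tS/\nu^2\ge0$. Also $\int_0^t\inpr{\tilde g}{\dot{\tilde w}}\ge0$. Therefore $E(t)\le E(0)\le(\tau_0^2/2+2/\beta)R^2$.

(b) Here $\dot\xi=2r(v-\xi)$ and $\dot v=r(\xi-v)-\frac rmg$. For
\[
E=\e^{2rt}\Bigl(f(x)-\frac m2\norm\xi^2+m\norm v^2\Bigr),
\]
differentiation gives
\[
\e^{-2rt}\dot E=2r\bigl(f(x)-\inpr gx\bigr)+rm\norm\xi^2-2r\inpr gw-\inpr g{\dot w}.
\]
Since $\xi=x+w$ and $1/m=1/\mu+M$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{cs}
m\norm\xi^2\le\mu\norm x^2+\norm w^2/M .
\end{equation}
Together with $f(x)-\inpr gx\le-\frac\mu2\norm x^2$, this gives
\[
\dot E\le r\bigl(\norm{\tilde w}^2/M-\inpr{\tilde g}{\tilde w}\bigr)-\inpr{\tilde g}{\dot{\tilde w}}.
\]
By Lemma~\ref{lem:passive}, $E(t)+\norm{\tilde w(t)}^2/M\le E(0)\le R^2$.

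From $f(x)\ge\frac\mu2\norm x^2$ and~\eqref{cs}, we have $f(x)-\frac m2\norm\xi^2\ge-\norm w^2/(2M)$. Hence $\norm v\le R\e^{-rt}/\sqrt m$. Solving $\dot\xi=2r(v-\xi)$ and using $m\le1$, we obtain $\norm\xi\le2R\e^{-rt}/\sqrt m$. Finally, $f(x)\le\e^{-2rt}E+\frac m2\norm\xi^2\le3R^2\e^{-2rt}$.
\end{proof}

\begin{lemma}\label{lem:filter}
For every $\delta\in(0,1)$ there is a passive filter $H$, with $-1$ as the only eigenvalue of $A_0$, such that
\begin{equation}\label{omit}
\frac{27}{4s^2}+H(s)\notin(-\infty,-1]\qquad\text{for }\abs s\ge1+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $H_*=P_*^2-1-27/(4s^2)$. It is holomorphic on $\Omega$ and vanishes at $\infty$. Appendix~\ref{app} verifies that
\begin{equation}\label{signs}
\Re H_*(s)\ge0\quad\text{and}\quad\Im H_*(s)\le0\qquad\text{for }\Re s>0,\ \Im s\ge0 .
\end{equation}
On the compact set $\Sigma=\{\abs s\ge1+\delta\}\cup\{\infty\}\subset\Omega$, the values of $P_*^2-1$ keep a positive distance from $(-\infty,-1]$. So~\eqref{omit} holds for every $H$ that is uniformly close enough to $H_*$ on $\Sigma$. Fix $\epsilon\in(0,\delta)$ so small that
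\[
H_\epsilon(s)=H_*(s+\epsilon)+\frac{2\epsilon}{s+1}
\]
is within half of that distance from $H_*$ on $\Sigma$. By~\eqref{signs} and symmetry, $H_\epsilon$ satisfies~\eqref{passive} with $2\epsilon$ in place of $\epsilon$.

Now use the variable $\zeta=1/(s+1)$. Since $-1\in D-\epsilon$, the set $\Omega-\epsilon$ becomes a simply connected plane domain on which $H_\epsilon$ is holomorphic. It contains the image of $\Sigma$. It also contains the disc $\abs{\zeta-\frac12}\le\frac12$, which is the image of $\Re s\ge0$. By Runge's theorem, polynomials $H$ in $\zeta$ approximate $H_\epsilon$ and its derivatives locally uniformly. By symmetrizing and subtracting a constant, we may take them real and without constant term.

Choose $H$ so that~\eqref{omit} holds and the error $e=H-H_\epsilon$ satisfies $\abs{e'},\abs{e''}\le\epsilon/2$ on the disc. For $s=\ii\omega$ we have $\Re\zeta=\abs\zeta^2=1/(1+\omega^2)$ and $\Im\zeta=-\omega/(1+\omega^2)$. As $e$ is real on the real axis and $e(0)=0$,
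\[
\abs{\Im e(\zeta)}\le\abs{e(\zeta)-e(\Re\zeta)}\le\epsilon\abs{\Im\zeta},\qquad
\abs{\Re e(\zeta)}\le\frac\epsilon2\Re\zeta+\frac\epsilon4\abs\zeta^2\le\epsilon\Re\zeta .
\]
Thus $H$ satisfies~\eqref{passive}. A polynomial in $1/(s+1)$ without constant term is realized by a Jordan block $A_0$ with eigenvalue $-1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take~\eqref{new} with $\beta=27/4$, the filter of Lemma~\ref{lem:filter}, and $r$ as in Proposition~\ref{prop:rate}. The coefficients converge. With $\bar r=\lim r(t)$, the characteristic polynomial of $J_\lambda(\infty)$ is
\begin{equation}\label{char}
s(s+3\bar r)\det\bigl((s+\bar r)I-A_0\bigr)\bigl(1+\lambda G_{\bar r}(s)\bigr),\quad
G_{\bar r}(s)=\frac\beta{s(s+3\bar r)}+H(s+\bar r).
\end{equation}

By~\eqref{passive} and the maximum principle, every passive filter has $\Re H\ge0$ in the right half-plane and $\Im H\le0$ in the first quadrant. Hence $\Im G_{\bar r}<0$ in the open first quadrant, and $G_{\bar r}>0$ on the positive real axis. So~\eqref{char} has no root with $\Re s>0$, and~\ref{a3} holds.

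For $\bar r=0$ and $\lambda\in[0,1]$, all roots have modulus less than $1+\delta$, by~\eqref{omit}. By continuity and compactness this persists for small $\bar r$, that is, for $\mu$ below a threshold depending only on the filter. For $\lambda>0$, the value $s=0$ is not a root. So the model is $\rho_0$-essential with $0<\rho_0<1+\delta$.

The time change $t\mapsto t/\rho_0$ makes the model $1$-essential and admissible. By Proposition~\ref{prop:rate}, its worst-case rate is at most
\[
\Bigl(\frac8{27}+\frac{\tau_0^2}2\Bigr)\frac{(1+\delta)^2}{t^2}\quad(\mu=0),\qquad
3\exp\Bigl(-\sqrt{\frac{27\mu}{2(1+M\mu)}}\,\frac t{1+\delta}\Bigr)\quad(\mu>0).
\]
Choose $\delta$ and $\tau_0$ small, which fixes the filter and $M$. In the second case, then take $\mu$ small.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{ODEs for AGM and TMM}
The essential rates found in~\cite{USM25} for these two ODEs are optimal at order two. In particular, Hessian-driven damping and shifted gradients cannot improve their leading constants.

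\begin{proposition}\label{prop:two}
For admissible models of order two, the lower bounds of Theorem~\ref{thm:main} hold with $2$ in place of $8/27$, and with $\sqrt2$ in place of $\sqrt{27/2}$.
\end{proposition}

\begin{proof}
By~\eqref{det}, $G(s)=(q_1s+q_0)/(s^2+p_1s+p_0)$. The denominator is the characteristic polynomial of $\bar J_\mu$, and the numerator is the difference between those of $\bar J_L$ and $\bar J_\mu$. A real monic quadratic with roots in $D$ has its linear coefficient in $[0,2]$ and its constant coefficient in $[0,1]$. Hence $p_0,p_1\ge0$, $\abs{q_1}\le2$, and $\abs{q_0}\le1$.

We have $\check G=q_1\dot\phi+q_0\phi$, where $\ddot\phi+p_1\dot\phi+p_0\phi=0$, $\phi(0)=0$, and $\dot\phi(0)=1$. Since $\dot\phi^2+p_0\phi^2$ is nonincreasing, $\abs{\dot\phi}\le1$ and $\abs{\check G(t)}\le2+t$. Now repeat the proof of the lower bounds with $\Gamma=h^2/2+2h+2$.
\end{proof}

\subsection{A third-order ODE faster than the AGM ODE}
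One additional variable already improves on~\eqref{agm}. Let $\beta=1+\sqrt2$ and $H(s)=2/(s+1/\beta)$, which is a passive filter. With $r=1/(t+\tau_0)$ and general $L$, the model~\eqref{new} reads
\[
\left\{\begin{aligned}
&\ddot\xi+3r\dot\xi+\frac{1+\sqrt2}L\nabla f(\xi-z)=0,\\
&\dot z+(\sqrt2-1+r)z=\frac2L\nabla f(\xi-z).
\end{aligned}\right.
\]
For a Hessian eigenvalue $\lambda L$ with $\lambda\in[0,1]$, the limiting characteristic polynomial is
\[
p(s)=s^3+p_2s^2+p_1s+p_0=s^3+(1/\beta+2\lambda)s^2+\lambda\beta s+\lambda .
\]
Let $\lambda<1$. Using $\beta-1/\beta=2$, we find
\[
p(1)>0,\quad p(-1)=-(1-\lambda)(3-\beta)<0,\quad\abs{p_1-p_0p_2}=2\lambda(1-\lambda)<1-p_0^2 .
\]
These are the Schur--Cohn conditions for a cubic, so all roots lie in the open unit disc. At $\lambda=1$ the roots lie in the closed disc and their product has modulus one. Thus the model is $1$-essential, and~\ref{a3} holds by the argument after~\eqref{char}. Proposition~\ref{prop:rate} gives the essential rate
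\[
f(\xi-z)-f^\star\le\Bigl(2(\sqrt2-1)+\frac{\tau_0^2}2\Bigr)\frac{LR^2}{t^2},\qquad 2(\sqrt2-1)\approx0.83 .
\]

\section{Discussion}\label{sec:disc}
\subsection{Essential time and gradient evaluations}
After $N$ gradient evaluations, the optimal discrete rate is $(1+\mathrm{o}(1))LR^2/N^2$ for $\mu=0$~\cite{KF16,D17}. For $\mu>0$, the optimal exponent is $(2+\mathrm{o}(1))\sqrt{\mu/L}$ per evaluation~\cite{VFL18,DT22}. Both parts of Theorem~\ref{thm:main} match these rates under the same substitution,
\[
N=\sqrt{27/8}\;t\approx1.84\,t .
\]
So one unit of essential time is worth at most $\sqrt{27/8}$ gradient evaluations, and this number is sharp. In particular, our models do not yield algorithms that beat the discrete lower bounds. A discretization that keeps their rates must spend nearly this many evaluations per unit time.

\subsection{Possibility of faster rates using rapidly varying coefficients}\label{sec:fast}
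Without~\ref{a1}, essential rates have no lower bound at all.

\begin{proposition}\label{prop:degenerate}
Let $\mu=0$, and let $\alpha$ be any increasing $C^1$ function with $\alpha(0)=1$ and $\alpha(t)\to\infty$. There is a $1$-essential linear model satisfying~\ref{a2} and~\ref{a3} with $W(t)\le1/\alpha(t)$. For every $\varepsilon>0$, there is also such a model with bounded smooth coefficients and $W(t)\le\varepsilon/t^2$.
\end{proposition}

\begin{proof}
Let $L=1$. It suffices to find models whose eigenvalues all tend to zero, because appending the decoupled equation $\dot z=-z$ then makes them $1$-essential.

For the first claim, take
\[
\dot v=-\dot\alpha\nabla f(x),\qquad\dot w=\alpha\dot\alpha\nabla f(x),\qquad x=v+w/\alpha,\qquad(v(0),w(0))=(x_0,0).
\]
Here $A=0$ and $cb=0$, so $J_\lambda^2=0$. Since $\dot x=(\dot\alpha/\alpha)(v-x)$, convexity shows that $\alpha(f(x)-f^\star)+\frac12\norm{v-x^\star}^2$ is nonincreasing. Its initial value is at most $R^2$.

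For the second claim, take $\ddot x+3r\dot x+\beta\nabla f(x)=0$ with $r=1/(t+\tau_0)$. The proof of Proposition~\ref{prop:rate}(a), with $w=0$, gives $W(t)\le\varepsilon/t^2$ for large $\beta$ and small $\tau_0$. Use the rotating state $y=\e^{-t\Theta}(x,\dot x)$, where $\Theta=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. Its coefficients are bounded, and $J_\lambda(t)$ is similar to
\[
\begin{pmatrix}0&1\\-\beta\lambda&-3r\end{pmatrix}-\Theta=\begin{pmatrix}0&0\\1-\beta\lambda&-3r\end{pmatrix}.
\]
The eigenvalues are $0$ and $-3r(t)$, whatever $\beta$ is.
\end{proof}

Both examples are rescaled AGM ODEs in other coordinates. They do not contradict the invariance result in~\cite[Appendix~B]{USM25}, which assumes a slowly varying change of variables.

\subsection{Nonlinear models with a bounded Jacobian norm}
The examples above have Jacobians with small eigenvalues and large norms. If the norm is bounded instead, neither linearity, stability, nor slow variation is needed for a lower bound.

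Let $\mathcal X$ be an infinite-dimensional real Hilbert space, $\mathcal Y$ a Banach space, and $\Pi\colon\mathcal Y\to\mathcal X$ a nonzero bounded linear map. We put the origin at the initial point and consider
\begin{equation}\label{nonlin}
\dot y=F(t,y,\nabla f(x)),\qquad x=\Pi y,\qquad y(0)=0 .
\end{equation}
Here $F(t,y,g)$ is continuous, is $C^1$ in $(y,g)$, and does not depend on $f$. Define $W$ as before, with $\hat x=x$ and with objectives on $\mathcal X$.

\begin{theorem}\label{thm:nonlinear}
Suppose that the Jacobian of~\eqref{nonlin} has norm at most one, in the sense that $\norm{\partial_yF+\partial_gF\,B\,\Pi}\le1$ everywhere, for every self-adjoint $B$ with $\mu I\preceq B\preceq LI$. If $\mu=0$, then $\liminf_{t\to\infty}t^2W(t)\ge2/7$. If $0<14\mu<L$, then $W(t)\ge C(1-\sqrt{14\mu/L})^t$ for some $C>0$.
\end{theorem}

These orders are attained by the AGM and TMM ODEs, slowed down by a constant factor and with $t+1$ in place of $t$ in~\eqref{agm}. The proof is a continuous-time form of the resisting oracle of Nemirovsky and Yudin~\cite{NY83}, in which compactness replaces the finiteness of the number of queries.

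\begin{proof}
Put $F_\mu(t,y,u)=F(t,y,\mu\Pi y+u)$. The choice $B=\mu I$ shows that $F_\mu$ is $1$-Lipschitz in $y$. For a reflection $S$, subtracting the Jacobians for $B=\frac{L+\mu}2I\pm\frac{L-\mu}2S$ gives $\norm{\partial_gF\,S\,\Pi}\le2\gamma$. Any two vectors of equal length are exchanged by a reflection, so $\norm{\partial_gF}\,\norm\Pi\le2\gamma$.

For a continuous input $u$, let $x[u]=\Pi y$, where $\dot y=F_\mu(t,y,u(t))$ and $y(0)=0$. Gr\"onwall's inequality gives
\begin{equation}\label{gronwall}
\norm{x[u](t)-x[u'](t)}\le\gamma\int_0^t2\e^{t-\tau}\norm{u(\tau)-u'(\tau)}\dd\tau .
\end{equation}
Fix $T>0$ and put $N=\lceil T/2\rceil$, $t_j=2j$, $k(t,\tau)=2\e^{t-\tau}$, $K=2(\e^2-1)<13$, and $\Gamma=14$. Let $f_0$ and $\delta_0$ be given by Lemma~\ref{lem:chain}, let $\Lambda$ bound $\norm{\nabla f_0(x)-\mu x}$, and let $0<\delta<\delta_0$.

For a finite-dimensional subspace $V\subset\mathcal X$, let $\mathcal R(V)$ be the set of points $x[u](t)$ with $t\le2N$ and with $u$ taking values in the ball of radius $\Lambda$ in $V$. This set is totally bounded. Indeed, the Picard iterates converge uniformly in $(t,u)$. By induction, each iterate takes its values in a compact set independent of $(t,u)$, because continuous images and closed convex hulls of compact sets are compact.

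We can therefore choose orthonormal vectors $e_1,\dots,e_d$ successively so that
\[
\abs{\inpr{e_i}x}\le\delta\qquad\text{for all }x\in\mathcal R(\operatorname{span}\{e_1,\dots,e_{i-1}\}),
\]
by taking $e_i$ orthogonal to a finite $\delta$-net of this set. Write $x_i=\inpr{e_i}x$, and let $x^\perp$ be the component of $x$ orthogonal to all $e_i$. Put
\[
f(x)=f_0(x_1,\dots,x_d)+\frac\mu2\norm{x^\perp}^2 .
\]
Along the solution of~\eqref{nonlin}, $u=\nabla f(x)-\mu x$ lies in the span of the $e_i$, has norm at most $\Lambda$, and satisfies $x=x[u]$. Applying~\eqref{gronwall} with $u'=\sum_{l<i}u_le_l$ gives~\eqref{dom}. By Lemma~\ref{lem:chain}(b), $u_d=0$ on $[0,2N]$, and then~\eqref{dom} gives $\abs{x_d(T)}\le\delta$. Lemma~\ref{lem:chain}(a) and $\delta\to0$ yield $W(T)\ge\Delta_N$, which proves both claims.
\end{proof}

\section{Conclusions}\label{sec:conc}
Among admissible models, the optimal essential convergence rate is $\frac8{27}LR^2/t^2$ for convex functions, and the optimal exponent is asymptotic to $\sqrt{27\mu/(2L)}$ for strongly convex functions. Both are approached by adding a passive filter to the classical accelerated ODEs. Outside this class the spectral radius need not limit the rate, whereas the norm of the Jacobian still does. We have not determined the optimal constant at a fixed order $n\ge3$, the optimal exponent at a fixed condition number, or the sharp constants in Theorem~\ref{thm:nonlinear}.

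\appendix
\section{Signs of the extremal filter}\label{app}
We prove~\eqref{signs} for $H_*=P_*^2-1-27/(4s^2)$.

The function $H_*$ extends continuously to the closed right half-plane, including $\infty$. Indeed, $P_*\to\mp\ii\sqrt3$ as $s\to\pm\ii$. Near $0$, $P_*$ continues to an odd meromorphic function with principal part $3\sqrt3/(2s)$, so the singularity of $H_*$ is removable. Also, $H_*$ is real on the positive real axis. We apply the maximum principle to $\Re H_*$ in the half-plane and to $\Im H_*$ in the first quadrant. By symmetry, it suffices to check both signs at $s=\ii\omega$ with $\omega>0$ and $\omega\ne1$.

Let $\omega=\tanh\sigma$. By~\eqref{bv}, $H_*(\ii\omega)$ is real, and
\[
H_*(\ii\omega)=\frac{11}4+\frac{27}{4\sinh^2\sigma}-\frac3{\sinh^2(2\sigma/3)}\ge\frac{11}4-\frac94>0 .
\]
Here we used $\sigma^{-2}-\frac13\le\sinh^{-2}\sigma\le\sigma^{-2}$. The left inequality follows by comparing the Taylor coefficients of $\sinh^2\sigma$ and $\sigma^2/(1-\sigma^2/3)$ for $\sigma^2<3$, and is trivial otherwise.

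Let $\omega=\coth\sigma$ and $X=\cosh(4\sigma/3)$. By~\eqref{bv}, $\Im H_*(\ii\omega)=\Im P_*(\ii\omega)^2<0$, and
\[
\Re H_*(\ii\omega)=\frac{27}4\tanh^2\sigma-\frac{(X-1)(4X+5)}{(X+\frac12)^2}.
\]
From $\sinh^2\sigma\ge\frac94\sinh^2(2\sigma/3)=\frac98(X-1)$ we get $\tanh^2\sigma\ge9(X-1)/(9X-1)$. Thus $\Re H_*(\ii\omega)\ge0$ follows from
\[
\tfrac{243}4\bigl(X+\tfrac12\bigr)^2\ge36X^2+41X-5=(4X+5)(9X-1),
\]
which holds coefficient by coefficient.

\end{document}
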